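# A Short Proof of Consistency for Intrinsic Dimensionality Estimation in High Dimension, Low Sample Size Data

Claude

*Autonomous unpublished manuscript*

**Abstract** When variables far outnumber observations, noise can hide the few directions that carry a signal. Yata and Aoshima proved that the number of such directions, the intrinsic dimension (ID), is estimated consistently by thresholding the spectrum of a matrix formed from two independent samples. We give a short, self-contained proof of their theorem under its original hypotheses. The noise is handled by one exact second-moment identity, and the signal by dropping a perpendicular from each score vector to the span of the others. The same argument proves their one-sample theorem, gives a finite-sample error bound, and covers Gaussian data with a fixed sample size.

*Key Words:* Cross data matrix; Dual basis; HDLSS; Intrinsic dimension; Spiked model.

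## 1. INTRODUCTION

Any method of dimension reduction has to decide how many dimensions to keep. Classical rules use eigenvalues (Fukunaga and Olsen 1971) or distances to nearest neighbors (Levina and Bickel 2005), and are designed for large samples. For high dimension, low sample size (HDLSS) data, the natural limit lets the dimension $d$ grow while the sample size $n$ may stay fixed. Hall et al. (2005) and Ahn et al. (2007) described the geometry of a sample in this limit. Jung and Marron (2009) and Shen et al. (2016) studied when principal component analysis (PCA) remains consistent.

Yata and Aoshima (2010a), referred to below as YA, proposed two ID estimators for this setting. Their main result, Theorem 2.2, shows that the estimator based on two independent samples is consistent for every threshold $d^\gamma$ with $\gamma>1/2$, with no condition on the growth rate of $n$. Their construction became the cross-data-matrix methodology. For its later development, see Yata and Aoshima (2010b, 2013), Wang et al. (2020) and Wang and Huang (2022).

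The closest recent argument known to us is that of Nakayama (2026, Theorem 8.1 and Proposition 8.2). It controls the cross data matrix by the Hanson–Wright inequality, a union bound, Weyl's inequality and matrix square roots. It assumes independent sub-Gaussian scores, and its error bound for every spike is proportional to the largest spike, so it does not give YA's theorem in full. Our comparison of proofs is with YA and Nakayama; the other papers are cited for context.

The model is that of YA. Let $\boldsymbol x$ be a random $d$-vector with mean zero. Its covariance matrix has eigenvalues $\lambda_1\ge\cdots\ge\lambda_d\ge0$ and orthonormal eigenvectors $\boldsymbol w_1,\dots,\boldsymbol w_d$. If $\lambda_j=0$, then $\boldsymbol w_j^T\boldsymbol x=0$ almost surely, and we omit the index $j$ throughout. The scores $z_j=\lambda_j^{-1/2}\boldsymbol w_j^T\boldsymbol x$ satisfy $E(z_jz_l)=\delta_{jl}$. They need not be independent, and their law may change with $d$. Assume that $E(z_j^4)\le M$ for all $j$ and $d$, and that

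$$
\lambda_j=a_jd^{\alpha_j}\quad(j\le m),\qquad \lambda_j=c_j\quad(j>m), \tag{1}
$$

where $m$, $a_j>0$, $\alpha_1\ge\cdots\ge\alpha_m>0$ and $c_{m+1}\ge c_{m+2}\ge\cdots\ge0$ are constants. Fix $\gamma>0$ different from every $\alpha_j$. The ID is the number $k$ of exponents $\alpha_j$ that exceed $\gamma$.

Section 2 states the results and identifies what is taken from earlier work. Section 3 treats Gaussian data with fixed $n$. The appendix contains the proofs.

## 2. ESTIMATION OF ID

Let $\boldsymbol X_1$ and $\boldsymbol X_2$ be $d\times n$ matrices whose $2n$ columns are independent copies of $\boldsymbol x$. Define the normalized score vectors

$$
\boldsymbol u_j=(n\lambda_j)^{-1/2}\boldsymbol X_1^T\boldsymbol w_j,\qquad
\boldsymbol v_j=(n\lambda_j)^{-1/2}\boldsymbol X_2^T\boldsymbol w_j .
$$

In YA these are $n^{-1/2}\boldsymbol z_{1j}$ and $n^{-1/2}\boldsymbol z_{2j}$. The dual covariance matrix and the cross data matrix are

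$$
\boldsymbol S_D=n^{-1}\boldsymbol X_1^T\boldsymbol X_1=\sum_j\lambda_j\boldsymbol u_j\boldsymbol u_j^T,\qquad
\boldsymbol C=n^{-1}\boldsymbol X_1^T\boldsymbol X_2=\sum_j\lambda_j\boldsymbol u_j\boldsymbol v_j^T. \tag{2}
$$

For fixed $n$, YA impose two conditions.

**(A1)** For some $\varepsilon>0$, with probability tending to one as $d\to\infty$, we have $\|\boldsymbol u_j\|>\varepsilon$ for all $j\le k$.

**(A2)** If $k\ge2$, then for some $\eta\in(0,\pi/2)$, with probability tending to one as $d\to\infty$, each $\boldsymbol u_j$ $(j\le k)$ makes an angle greater than $\eta$ with $\mathrm{span}\{\boldsymbol u_l:l\le k,\ l\ne j\}$.

YA require these bounds "w.p.1 as $d\to\infty$", which implies the versions above. Their conditions (A1')–(A2') require the same of both samples. Since the two samples have the same law, (A1)–(A2) serve for both theorems. We keep YA's theorem numbers.

**Theorem 2.1** (YA). *Let $n\ge k+1$, and let $\hat k_1$ be the number of eigenvalues of $\boldsymbol S_D$ that are at least $d^\gamma$. Then $P(\hat k_1=k)\to1$ as $d\to\infty$ in each of the following cases:*

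*(I) $1/2<\gamma\le1$ and $d^{2-2\gamma}/n\to0$;*

*(II) $\gamma>1$, and either $n\to\infty$, or $n$ is fixed and (A1)–(A2) hold.*

The main theorem removes the growth condition in (I). It concerns the matrix $\boldsymbol C\boldsymbol C^T=n^{-2}\boldsymbol X_1^T\boldsymbol X_2\boldsymbol X_2^T\boldsymbol X_1$, which YA denote by $\boldsymbol S_D^2$.

**Theorem 2.2** (YA). *Let $n\ge k+1$ and $\gamma>1/2$, and let $\hat k_2$ be the number of eigenvalues of $\boldsymbol C\boldsymbol C^T$ that are at least $d^{2\gamma}$. Then $P(\hat k_2=k)\to1$ as $d\to\infty$, provided that either $n\to\infty$, or $n$ is fixed and (A1)–(A2) hold.*

The proof uses the leading score vectors only through their *heights*

$$
g_j=\mathrm{dist}\big(\boldsymbol u_j,\ \mathrm{span}\{\boldsymbol u_l:l\le k,\ l\ne j\}\big),\qquad j\le k,
$$

and the heights $h_j$ defined in the same way from $\boldsymbol v_1,\dots,\boldsymbol v_k$. The span of the empty set is $\{\boldsymbol 0\}$. The proof also yields an explicit bound.

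**Corollary 2.1.** *For every $d$, $n$ and $k\ge1$,*

$$
P(\hat k_2\ne k)\le d^{-2\gamma}\sum_{j>k}\lambda_j^2+P\Big(\min_{j\le k}\lambda_jg_jh_j<2kd^\gamma\Big). \tag{3}
$$

*This inequality needs neither (1) nor fourth moments. If $E(z_j^4)\le M$ for $j\le k$ and $\lambda_k\ge4kd^\gamma$, its last term is at most $8k^2M/n$.*

**Remark 1.** Splitting the sums in (2) after $k$ terms is YA's idea. They then bound the off-diagonal noise by second moments, bound the diagonal noise by a separate union bound, and pass from entries to bilinear forms. Identity (6) below extends their second-moment calculation to the whole matrix and replaces these three steps. It is a form of the familiar formula $E(\boldsymbol x^T\boldsymbol y)^2=\sum_j\lambda_j^2$, for an independent copy $\boldsymbol y$ of $\boldsymbol x$, used for example by Chen and Qin (2010).

**Remark 2.** Lemma 1 below replaces YA's spectral analysis of the signal matrices and the subsequent passage to the full matrices. A height is a length times the sine of an angle, so (A1)–(A2) enter that lemma directly. Controlling small singular values by heights and dual bases is a standard device in random matrix theory; see Rudelson and Vershynin (2008, Lemma 3.5) and Tao and Vu (2010). We borrow the idea but use none of their results. The only tools needed are Markov's inequality and elementary linear algebra.

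## 3. EXAMPLE

Let $\boldsymbol x$ be Gaussian, let $\gamma>1/2$, and fix $n\ge k\ge1$. Condition (A1) fails here. Indeed, $n\|\boldsymbol u_1\|^2$ has the $\chi_n^2$ law for every $d$, and this law gives positive mass to every neighborhood of zero.

Inequality (3) still applies. The vectors $\boldsymbol u_1,\dots,\boldsymbol u_k,\boldsymbol v_1,\dots,\boldsymbol v_k$ are independent $N(\boldsymbol 0,\boldsymbol I_n/n)$ vectors. Hence $\min_jg_jh_j$ is almost surely positive, and its law does not depend on $d$. Since $\lambda_k/d^\gamma\to\infty$ and $\sum_{j>k}\lambda_j^2=o(d^{2\gamma})$, both terms of (3) tend to zero. Thus $\hat k_2$ is consistent, even when $n=k$.

## APPENDIX

Write $t=d^\gamma$, and let $\|\cdot\|_F$ be the Frobenius norm. The inner product $\boldsymbol u_j^T\boldsymbol u_l$ is the average of $n$ independent copies of $z_jz_l$, and $E(z_j^2z_l^2)\le M$ by the Cauchy–Schwarz inequality. Hence

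$$
E(\boldsymbol u_j^T\boldsymbol u_l)=\delta_{jl},\qquad \mathrm{var}(\boldsymbol u_j^T\boldsymbol u_l)\le M/n, \tag{4}
$$

and the same holds for the $\boldsymbol v_j$. The first lemma is deterministic and holds for arbitrary vectors $\boldsymbol u_j,\boldsymbol v_j\in\mathbb R^n$.

**Lemma 1.** *Let $\boldsymbol A=\sum_{j\le k}\lambda_j\boldsymbol u_j\boldsymbol v_j^T+\boldsymbol R$. If $\|\boldsymbol R\|_F<t$ and $\lambda_jg_jh_j\ge2kt$ for all $j\le k$, then exactly $k$ singular values of $\boldsymbol A$ are at least $t$.*

*Proof.* The heights are positive by hypothesis. Let $\boldsymbol p_j$ be the unit vector along the component of $\boldsymbol u_j$ perpendicular to the other $\boldsymbol u_l$, $l\le k$. Define $\boldsymbol q_j$ from $\boldsymbol v_j$ in the same way. Then

$$
\boldsymbol p_j^T\boldsymbol u_l=g_j\delta_{jl},\qquad \boldsymbol q_j^T\boldsymbol v_l=h_j\delta_{jl}\qquad(j,l\le k).
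$$

In particular, $Q=\mathrm{span}\{\boldsymbol q_1,\dots,\boldsymbol q_k\}$ has dimension $k$, and $N=\{\boldsymbol v_1,\dots,\boldsymbol v_k\}^\perp$ has dimension $n-k$.

A unit vector $\boldsymbol e\in N$ satisfies $\|\boldsymbol A\boldsymbol e\|=\|\boldsymbol R\boldsymbol e\|<t$. A unit vector $\boldsymbol e=\sum_lb_l\boldsymbol q_l\in Q$ has $|b_j|\ge1/k$ for some $j$ by the triangle inequality, so

$$
\|\boldsymbol A\boldsymbol e\|\ge|\boldsymbol p_j^T\boldsymbol A\boldsymbol e|
=|\lambda_jg_jh_jb_j+\boldsymbol p_j^T\boldsymbol R\boldsymbol e|>2t-t=t .
$$

Suppose that $r$ singular values are at least $t$. The span of their right singular vectors meets $N$ only in $\boldsymbol 0$, so $r\le k$. The span of the other $n-r$ right singular vectors meets $Q$ only in $\boldsymbol 0$, so $r\ge k$. $\square$

**Lemma 2.** *If $n\to\infty$, or if (A1)–(A2) hold, then there is a constant $c>0$ such that all the $g_j$ and $h_j$ are at least $c$ with probability tending to one.*

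*Proof.* The two samples have the same law, so it suffices to treat the $g_j$. Under (A1)–(A2), take $c=\varepsilon\sin\eta$, or $c=\varepsilon$ if $k=1$.

For $n\to\infty$, let $\boldsymbol G=(\boldsymbol u_j^T\boldsymbol u_l)_{j,l\le k}$. By (4) and Markov's inequality, $\|\boldsymbol G-\boldsymbol I_k\|_F\le1/2$ with probability at least $1-4k^2M/n$. By definition, $g_j=\|\sum_{l\le k}b_l\boldsymbol u_l\|$ for some $\boldsymbol b$ with $b_j=1$. On that event, therefore, $g_j^2=\boldsymbol b^T\boldsymbol G\boldsymbol b\ge\|\boldsymbol b\|^2/2\ge1/2$ for every $j\le k$. $\square$

*Proof of Theorems 2.1 and 2.2.* Since $\gamma>1/2$, model (1) gives

$$
\lambda_j/t\to\infty\quad(j\le k),\qquad \sum_{j>k}\lambda_j^2=o(t^2)+O(d)=o(t^2). \tag{5}
$$

For Theorem 2.2, note that $\hat k_2$ counts the singular values of $\boldsymbol C$ that are at least $t$. Take $\boldsymbol A=\boldsymbol C$ and $\boldsymbol R=\sum_{j>k}\lambda_j\boldsymbol u_j\boldsymbol v_j^T$. Independence of the two samples and the first part of (4) give

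$$
E\|\boldsymbol R\|_F^2=\sum_{j,l>k}\lambda_j\lambda_l\,E(\boldsymbol u_j^T\boldsymbol u_l)\,E(\boldsymbol v_j^T\boldsymbol v_l)=\sum_{j>k}\lambda_j^2. \tag{6}
$$

By (5) and Markov's inequality, $\|\boldsymbol R\|_F<t$ with probability tending to one. By (5) and Lemma 2, $\lambda_jg_jh_j\ge2kt$ for all $j\le k$ with probability tending to one. Lemma 1 now proves Theorem 2.2.

For Theorem 2.1, repeat this argument with $\boldsymbol v_j=\boldsymbol u_j$ and $\boldsymbol A=\boldsymbol S_D$, whose singular values are its eigenvalues. Lemma 2 applies in both cases, because (I) forces $n\to\infty$. Only (6) changes. By (4),

$$
E\|\boldsymbol R\|_F^2=\sum_{j,l>k}\lambda_j\lambda_l\,E\{(\boldsymbol u_j^T\boldsymbol u_l)^2\}
\le\sum_{j>k}\lambda_j^2+\frac Mn\Big(\sum_{j>k}\lambda_j\Big)^2=o(t^2)+O(d^2/n),
$$

which is $o(t^2)$ under (I) or (II). $\square$

*Proof of Corollary 2.1.* If $\hat k_2\ne k$, one of the two hypotheses of Lemma 1 fails. Identity (6) uses only second moments, and with Markov's inequality it gives (3). The proof of Lemma 2, applied to both samples, shows that $\min_jg_jh_j\ge1/2$ with probability at least $1-8k^2M/n$. This gives the last assertion. $\square$
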